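# How many eigen-decompositions are needed to learn a kernel from similarity matrices with a general convex loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $n\times n$ kernel matrix from $m\ge1$ similarity matrices under an entrywise convex loss. Standard algorithms alternate between operations on entries and operations on eigenvalues. We determine how many such alternations, or *rounds*, are needed. A round may contain any number of nonlinear entrywise maps, followed by any number of matrix products and matrix functions, with SVM calls for free.

For every even convex loss with condition number $\kappa\in[1,\infty]$, the best worst-case relative error after $T$ rounds lies between $q^T/3$ and $36q^T$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus only the squared loss admits a closed form in these operations. For the $\ell_1$, Huber and $\ell_p$ ($p\neq2$) losses, reducing the distance to the optimum by a factor of four takes $\Omega(n)$ rounds. For every Lipschitz loss, and also for robust PCA, the optimal rate in objective value is $\Theta(1/T)$. The lower bounds need no complexity assumption.

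## 1 Introduction

Natural similarity scores, such as alignment scores of proteins, are often indefinite. A support vector machine (SVM) needs a positive semidefinite (psd) kernel, so one looks for a psd matrix that stays close to the similarities and classifies well. With the squared Frobenius loss, the closest psd matrix costs one eigen-decomposition. With other losses, the known methods compute a long sequence of them. In this paper we ask whether that is necessary.

Let $\mathbf y\in\{\pm1\}^n$ be the labels, $Y=\operatorname{diag}(\mathbf y)$ and $C\ge0$. The SVM value of a psd matrix $K$ is

$$\omega(K)=\max\{\boldsymbol\alpha^\top\mathbf 1-\tfrac12\boldsymbol\alpha^\top YKY\boldsymbol\alpha\;:\;\boldsymbol\alpha^\top\mathbf y=0,\ 0\le\boldsymbol\alpha\le C\mathbf 1\}.\tag{1}$$

It is convex in $K$ and lies in $[0,Cn]$. Taking $C=0$ removes it.

### 1.1 Background and Related work

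Luss and d'Aspremont [12] minimized $\omega(K)+\rho\|K-S\|_F^2$, using a spectral formula for $K$ at fixed $\boldsymbol\alpha$. Chen, Gupta and Recht [6] studied the unsquared norm. Kundu, Tankasali, Bhattacharyya and Ben-Tal [9] noted that this formula is tied to the squared loss. They treated several similarities and general convex losses by mirror descent, with $O(\log n/\epsilon^2)$ eigen-decompositions for a single kernel. To avoid repeated decompositions they also proposed a restricted problem with fixed eigenvectors. Acceleration, smoothing and splitting [2, 8, 15] give better upper bounds.

The classical lower bounds [13, 14], and their versions for proximal and saddle point oracles [16, 18], do not apply here. They choose the function or a linear operator adversarially. Here the scalar loss and the psd cone are fixed and explicit, and for the squared loss one decomposition does suffice. The bound of [8] is shown there to be tight only for the particular splitting method.

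The closest work is in graph isomorphism. Alternating entrywise and matrix products gives the walk refinement of Lichter, Ponomarenko and Schweitzer [10]. Building on [4, 7], they showed that it stabilizes after $\Theta(n)$ rounds in the worst case. Qian and Morris [17] studied which graph neural networks can express solutions of semidefinite programs. We know of no lower bound on convergence rates from this line of work.

We borrow the tridiagonal chain from [13, 14], and the idea of dividing its links between two parties from [1, 18]. The gadget in Section 4.1 is in the spirit of [4, 7].

**Contributions:** We find the best worst-case guarantee after $T$ rounds, up to absolute constants. Below, $R$ is the initial distance to the optimum, and $G$ and $M$ are the Lipschitz and smoothness constants of the total loss.

| Loss | Error measure | Lower bound | Upper bound |
|---|---|---|---|
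| every loss | distance to the optimum | $q^TR/3$ | $36\,q^TR$ |
| every Lipschitz loss | objective gap | $GR/(70T)$ | $2GR/(T+1)$ |
| every smooth loss that is not strongly convex | objective gap | $MR^2/(17(T+1)^2)$ | $2MR^2/(T+1)^2$ |

The upper bounds combine known methods. The lower bounds are our contribution, and they hold with a single similarity matrix of order $O(T^2)$. With two similarity matrices the first holds at order $O(T)$, which is optimal.

Section 2 defines the problem and the model. Section 3 proves the bounds in the table. Section 4 treats the dependence on $n$ and robust PCA.

## 2 Problem formulation

A *loss* is an even convex function $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ that is not identically zero. Let $S_1,\dots,S_m$ be symmetric, let $\rho,\tau>0$, and put $\mathcal K=\{K\succeq0:\operatorname{tr}K=\tau\}$. We study the single-kernel formulation of [9] with an entrywise loss:

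$$\min_{K\in\mathcal K}f(K)\equiv\omega(K)+L(K),\qquad L(K)=\rho\sum_{i=1}^m\sum_{x,x'}\ell\big(K(x,x')-S_i(x,x')\big).\tag{2}$$

Write $f^*$ for the optimal value and $\operatorname{dist}(K)$ for the Frobenius distance to the set of minimizers. Put $K^{(0)}=\frac\tau nI$ and $R=\operatorname{dist}(K^{(0)})$.

Let $\mu\ge0$ be the largest number for which $\ell(x)-\mu x^2/2$ is convex. Let $\beta\in(0,\infty]$ be the smallest for which $\beta x^2/2-\ell(x)$ is convex. Define

$$\kappa=\beta/\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad M=\rho m\beta,\qquad G=\rho mn\operatorname{Lip}(\ell),$$

with $q=1$ when $\kappa=\infty$. Only quadratic losses have $q=0$. The Huber loss and $|x|^p$ for $p\ge1$, $p\ne2$, have $q=1$.

For symmetric $Z$ and $\gamma>0$, the *Frobenius step* is

$$\operatorname{Fr}_\gamma(Z)=\arg\min_{K\in\mathcal K}\ \omega(K)+\tfrac1{2\gamma}\|K-Z\|_F^2 .$$

This is the problem of [12] with a trace constraint. When $C=0$ it takes one eigen-decomposition.

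**Definition 2.1.** A method holds a collection of $n\times n$ matrices, initially $I,\mathbf y\mathbf y^\top,S_1,\dots,S_m$. It enlarges the collection by the following operations.

- An *entrywise operation* applies an arbitrary function $\varphi:\mathbb R^r\to\mathbb R$ to $r$ held matrices, entry by entry.
- A *spectral operation* forms a linear combination or a product of held matrices, applies an arbitrary scalar function to the eigenvalues of a symmetric one, or takes a Frobenius step.
- An *SVM call* forms $Y\boldsymbol\alpha\boldsymbol\alpha^\top Y$, where $\boldsymbol\alpha$ is the least-norm maximizer in (1) for a held psd matrix.

A *round* consists of finitely many entrywise operations followed by finitely many spectral operations. SVM calls and transpositions may be used at any time.

In the lower bounds, the choice of operations and functions may depend on the whole instance in any way. The model therefore covers line search, momentum and unlimited memory. The entropic mirror step, $\exp(\log K-\eta f'(K))$ rescaled to trace $\tau$, is one round. So is a step of projected gradient, of ADMM between the loss and the cone, or of an unrolled network with learned scalar nonlinearities. For $C=0$, a method using these operations with $T$ eigen-decompositions and matrix products in total runs in at most $T+1$ rounds.

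The model does not allow addressing an entry by its index, drawing random matrices, or choosing one vector from a multiple eigenspace. Some such restriction is needed, since an arbitrary function of a matrix with distinct entries can be any matrix.

## 3 Round complexity of kernel learning

### 3.1 Upper bounds

We use two known facts.

**(F1)** Let $\nabla L$ be $M$-Lipschitz. Then $T\ge1$ steps of FISTA from $K^{(0)}$ give $K\in\mathcal K$ with $f(K)-f(K')\le2M\|K^{(0)}-K'\|_F^2/(T+1)^2$ for every $K'\in\mathcal K$. This is [2, Theorem 4.4], whose proof does not use optimality of $K'$. Each step is one round.

**(F2)** If $L$ is also $(M/\kappa)$-strongly convex and $\gamma=\sqrt\kappa/M$, then $2\operatorname{prox}_{\gamma L}-\mathrm{Id}$ is $q$-Lipschitz [8, Theorem 1]. This map is an entrywise operation.

---
**Algorithm 1** Peaceman–Rachford splitting with a warm start ($\kappa<\infty$)

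Set $\gamma=\sqrt\kappa/M$. Set $T_0=\lfloor\sqrt\kappa\rfloor$ if $\kappa>4$ and $T_0=0$ otherwise. If $T\le T_0$, return $K^{(0)}$.

Obtain $K$ by $T_0$ steps of FISTA, and set $Z:=K+\gamma\nabla L(K)$.

**repeat** $T-T_0$ times
- $W:=2\operatorname{prox}_{\gamma L}(Z)-Z$.
- $K:=\operatorname{Fr}_\gamma(W)$ and $Z:=2K-W$.

**return** $K$

---

**Proposition 3.1.** *Each upper bound in the table is attained in $T\ge1$ rounds, with at most one Frobenius step per round.*

*Proof.* The third bound is (F1). For the second, apply (F1) to the Moreau envelope $L_\nu$. It is a sum over entries, has a $(1/\nu)$-Lipschitz gradient, and satisfies $L_\nu\le L\le L_\nu+\nu G^2/2$. Take $\nu=2R/(G(T+1))$.

For the first bound, return $K^{(0)}$ if $\kappa=\infty$. Otherwise let $K^*$ be the minimizer. The point $Z^*=K^*+\gamma\nabla L(K^*)$ is fixed by the loop and yields $K^*$. The maps $\operatorname{Fr}_\gamma$ and $2\operatorname{Fr}_\gamma-\mathrm{Id}$ are nonexpansive. By (F2), the error is at most $q^{T-T_0}\|Z-Z^*\|_F$ for the initial $Z$. If $\kappa\le4$, this norm is at most $3R$.

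If $\kappa>4$, then $q^{-T_0}\le q^{-\sqrt\kappa}\le9$, which settles $T\le T_0$. After the warm start,

$$\max\Big\{\tfrac M{2\kappa}\|K-K^*\|_F^2,\ \tfrac1{2M}\|\nabla L(K)-\nabla L(K^*)\|_F^2\Big\}\le f(K)-f^*\le\tfrac{2M}\kappa R^2,$$

because both terms are at most $L(K)-L(K^*)-\langle\nabla L(K^*),K-K^*\rangle$. Hence $\|Z-Z^*\|_F\le4R$, and the error is at most $36q^TR$. ∎

### 3.2 Matrices on which a round advances one step

Fix $k\ge2$. Let $V$ be a space $\mathbb F_2^d$ of size $N$, with $24k\le N<48k$. For $i,j\in V$, put $\chi_j(v)=(-1)^{j\cdot v}$ and let $P_i$ be the permutation matrix of translation by $i$. The examples are the points of $V\times V$, so $n=N^2$. Define

$$B_{i,j}=P_i\otimes\chi_j\chi_j^\top,\qquad \hat X_{i,j}=\langle X,B_{i,j}\rangle/N^3 .$$

The $B_{i,j}$ are symmetric, have squared norm $N^3$, and form an orthogonal basis of the translation-invariant matrices. The entrywise product $\circ$ and the matrix product act on them in mirror-image ways:

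$$B_{i,j}\circ B_{i',j'}=[i=i']\,B_{i,j+j'},\qquad B_{i,j}B_{i',j'}=N\,[j=j']\,B_{i+i',j}.\tag{3}$$

Also $\sum_jB_{0,j}=NI$ and $\sum_iB_{i,0}=\mathbf 1\mathbf 1^\top$.

Choose $p_0,\dots,p_k$ and $r_1,\dots,r_k$ in $V$ so that the subgroups $H_t=\langle p_{t-1},p_t,r_t\rangle$ have order 8 and

$$H_t\cap H_{t+1}=\{0,p_t\},\qquad H_t\cap H_{t'}=\{0\}\quad\text{for }|t-t'|\ge2.\tag{4}$$

A greedy choice works. Take $p_0\ne0$. Given $U=\{0,p_0\}\cup H_1\cup\dots\cup H_{t-1}$, pick $p_t\notin U+\langle p_{t-1}\rangle$ and then $r_t\notin U+\langle p_{t-1},p_t\rangle$. This is possible because $4|U|<24k$.

Put $z_t=p_{t-1}+p_t$, $r_t'=r_t+z_t$ and $H_t^0=\{0,z_t,r_t,r_t'\}$. The subgroup $H_t^0$ contains none of $p_0,\dots,p_k$. The labels are $\mathbf y=\chi_{p_0}\otimes\mathbf 1$. They are balanced, and $\mathbf y\mathbf y^\top=\sum_i\chi_{p_0}(i)B_{i,0}$.

For $T,T'\le k-1$, let $\Gamma_{T,T'}\subset V\times V$ be the union of:

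- the axes $\{0\}\times V$ and $V\times\{0\}$, and the point $(p_1,p_0)$;
- for $1\le t\le k$, the set $\{p_t\}\times H_t$ if $t\le T$, and $\{p_t\}\times H_t^0$ otherwise;
- for $1\le t<k$, the set $H_{t+1}\times\{p_t\}$ if $t\le T'$, and $H_{t+1}^0\times\{p_t\}$ otherwise.

Let $\mathcal W_{T,T'}$ be the span of the $B_{i,j}$ with $(i,j)\in\Gamma_{T,T'}$. The next lemma follows the closure of $\Gamma_{0,0}$ under vertical and horizontal sums, two operations familiar from additive combinatorics [3].

**Lemma 3.2.** *If the similarity matrices lie in $\mathcal W_{0,0}$, every matrix $X$ computed in $T\le k-1$ rounds lies in $\mathcal W_{T,T}$. In particular, $\hat X_{p_t,p_t}=0$ for $t>T$.*

*Proof.* Consider the vertical sections $\{j:(i,j)\in\Gamma_{T+1,T}\}$. The section at $i=0$ is $V$. The section at $i=p_t$, $t\ge1$, is $H_t$ if $t\le T+1$ and $H_t^0$ otherwise. By (4), any other $i$ lies in at most one $H_t$, so its section consists of $0$ and at most one more element. All vertical sections are therefore subgroups.

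By (3), $\mathcal W_{T+1,T}$ is closed under $\circ$, and it contains $\mathbf 1\mathbf 1^\top$. Any function agrees with a polynomial on a finite set, so this space is closed under entrywise operations.

In $\Gamma_{T,T}$, the horizontal section at $j=0$ is $V$. The section at $j=p_t$, $1\le t<k$, is $H_{t+1}$ if $t\le T$ and $H_{t+1}^0$ otherwise. Every other section consists of $0$ and at most one more element. By (3), $\mathcal W_{T,T}$ is a matrix algebra containing $I$, so it is closed under matrix functions.

Problem (1) is unchanged by translations, since they send $\mathbf y$ to $\pm\mathbf y$. For translation-invariant $K$, the least-norm maximizer is unique and hence constant. So an SVM call returns a multiple of $\mathbf y\mathbf y^\top\in\mathcal W_{0,0}$, and $\omega(K)$ depends only on $\mathbf y^\top K\mathbf y$.

Finally, let $Z$ be translation-invariant. By uniqueness, so is $\operatorname{Fr}_\gamma(Z)$. The invariant matrices are exactly those diagonal in the characters of $V\times V$, one of which is $\mathbf y$. If $Z$ has equal eigenvalues at two other characters, uniqueness forces the same for $\operatorname{Fr}_\gamma(Z)$. Thus $\operatorname{Fr}_\gamma(Z)$ is a polynomial in $Z$ and $\mathbf y\mathbf y^\top$.

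Induction along $\mathcal W_{T,T}\subset\mathcal W_{T+1,T}\subset\mathcal W_{T+1,T+1}$ finishes the proof. ∎

### 3.3 Embedding a chain in one similarity matrix

Define the second difference

$$\phi_a(x)=\ell(a+x)+\ell(a-x)-2\ell(a).$$

It is even, convex and nonnegative, and it tends to infinity with $|x|$. Fix $a,b\ge0$ and $h>0$. Put $a_t=a$ for $t<k$ and $a_k=b$. For $u\in\mathbb R^{k-1}$, with the convention $u_0=h$ and $u_k=0$, define

$$\Phi(u)=\frac14\sum_{t=1}^k\big[\phi_{a_t}(u_{t-1}-u_t)+\phi_b(u_{t-1}+u_t)\big].\tag{5}$$

Let $c$ be a minimizer of $\Phi$, and suppose that $\sigma=\sum_{t=1}^{k-1}|c_t|>0$. Choose $s\ge\sigma+h+a+b$ with $\ell(s)>0$. Let $g>0$ be the right derivative of $\ell$ at $s$. Take $m=1$, $\tau=n\sigma$, any positive $\rho\ge C^2N/(2g)$, and

$$S=-hB_{p_1,p_0}+\sum_{t=1}^k\Big(\tfrac{b+a_t}2B_{p_t,r_t}+\tfrac{b-a_t}2B_{p_t,r_t'}\Big)+\sum_{t=1}^{k-1}\Big(|c_t|B_{0,p_t}+(|c_t|+s)B_{z_{t+1},p_t}\Big).$$

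Then $S\in\mathcal W_{0,0}$. The intended solution is

$$K^*=\sum_{t=1}^{k-1}\Big(|c_t|\,(B_{0,p_t}+B_{z_{t+1},p_t})+c_t\,(B_{p_t,p_t}+B_{p_{t+1},p_t})\Big).$$

Each $c_t$ is stored twice. The loss couples one copy to $c_{t-1}$ and the other to $c_{t+1}$. The terms containing $s$ press $K$ against a face of the psd cone on which the two copies agree.

**Lemma 3.3.** *For $K\in\mathcal K$, put $u_t(K)=\hat K_{p_t,p_t}$ for $1\le t<k$. Then $K^*\in\mathcal K$ and*

$$f(K)-f(K^*)\ \ge\ \rho N^3\big[\Phi(u(K))-\Phi(c)\big].\tag{6}$$

*Hence $K^*$ is optimal, $u(K)$ minimizes $\Phi$ whenever $K$ is optimal, and $R\le2N^{3/2}\|c\|_2$.*

*Proof.* The $t$-th term of $K^*$ is $|c_t|(I\pm P_{p_t})(I\pm P_{p_{t+1}})\otimes\chi_{p_t}\chi_{p_t}^\top$, with the sign of $c_t$. It is psd with trace $n|c_t|$, so $K^*\in\mathcal K$.

*Consequences of feasibility.* Write $u=u(K)$, $d_j=\hat K_{0,j}$ and $e_t=\hat K_{z_{t+1},p_t}$. Pair $K$ with $I$ and with the psd matrices

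$$(I\pm P_i)\otimes\chi_j\chi_j^\top,\qquad (I\pm P_{p_t})(I\mp P_{p_{t+1}})\otimes\chi_{p_t}\chi_{p_t}^\top .$$

This gives

$$\sum_jd_j=\sigma,\qquad|\hat K_{i,j}|\le d_j,\qquad|\hat K_{p_{t+1},p_t}-u_t|\le d_{p_t}-e_t\quad(1\le t<k).\tag{7}$$

*Averaging.* Call the support of $B_{i,0}$ *stripe $i$*. The stripes partition the entries, and each has $N^3$ of them. Put $X=K-S$, and let $A_i$ be the average of $\ell(X(x,x'))$ over stripe $i$. Then $L(K)=\rho N^3\sum_iA_i$. Let $\mathbb E$ denote the average over $V$. For every coset $O=j_0+H$ of a subgroup $H$,

$$A_i\ge\mathbb E\,\ell\Big(\sum_{j\in O}\hat X_{i,j}\chi_j\Big).\tag{8}$$

To see this, multiply the entries of the stripe by the signs $B_{i,j_0}$, which preserves the even loss. Then condition on the signs $B_{i,j}$, $j\in H$, and apply Jensen's inequality.

*Stripes $z_{t+1}$.* Taking $O=\{p_t\}$ gives $A_{z_{t+1}}\ge\ell(s+|c_t|-e_t)$. By convexity,

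$$\sum_{t=1}^{k-1}A_{z_{t+1}}\ge(k-1)\ell(s)+g\Big(\sigma-\sum_te_t\Big).\tag{9}$$

*Stripes $p_t$.* Take the coset $O=\{p_{t-1},p_t,r_t,r_t'\}$, and compare the function inside (8) with

$$\psi_t=u_{t-1}\chi_{p_{t-1}}+u_t\chi_{p_t}-\tfrac{b+a_t}2\chi_{r_t}-\tfrac{b-a_t}2\chi_{r_t'}.$$

Where $\chi_{z_t}=1$, it equals $\pm(u_{t-1}+u_t)\pm b$. Where $\chi_{z_t}=-1$, it equals $\pm(u_{t-1}-u_t)\pm a_t$. All eight cases are equally likely. Therefore

$$\sum_t\mathbb E\,\ell(\psi_t)=\Phi(u)+\Phi_0,\qquad \Phi_0=\tfrac12\sum_t(\ell(a_t)+\ell(b)).$$

Both compared functions take values in $[-s,s]$, where $\ell$ is $g$-Lipschitz. By (7), their coefficients differ by at most:

- $d_{p_{t-1}}-e_{t-1}$ at $p_{t-1}$ if $t\ge2$, and $d_{p_0}$ if $t=1$;
- $0$ at $p_t$ if $t<k$, and $d_{p_k}$ if $t=k$;
- $d_{r_t}$ at $r_t$ and $d_{r_t'}$ at $r_t'$.

By (4), no $d_j$ occurs twice as $t$ varies, and $d_0$ does not occur. Hence

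$$\sum_{t=1}^kA_{p_t}\ge\Phi(u)+\Phi_0-g\Big(\sigma-d_0-\sum_te_t\Big).\tag{10}$$

*Summing up.* The other stripes have $A_i\ge0$. Direct evaluation gives $L(K^*)=\rho N^3[(k-1)\ell(s)+\Phi(c)+\Phi_0]$. Adding (9) and (10),

$$L(K)-L(K^*)\ge\rho N^3[\Phi(u)-\Phi(c)+gd_0].$$

By (7), $\mathbf y^\top K\mathbf y\le N^4d_0$. Taking $\boldsymbol\alpha=C\mathbf 1$ in (1) gives

$$\omega(K)\ge Cn-\tfrac12C^2N^4d_0\ge\omega(K^*)-\rho N^3gd_0 .$$

This proves (6). Finally, $K^*-K^{(0)}$ is the traceless part of $K^*$, so $R\le\|K^*\|_F=2N^{3/2}\|c\|_2$. ∎

### 3.4 Lower bounds for every loss

It remains to place $a$ where the loss is most curved and $b$ where it is flattest. Since $2\phi_b(h)\le\phi_b(2h)$, we have

$$\min\Phi\le\Phi(h\mathbf 1)\le\tfrac k4\phi_b(2h).\tag{11}$$

**Lemma 3.4.** *Let $\kappa>1$. There is a positive vector $\bar c\in\mathbb R^{k-1}$ with $\bar c_{t+1}\ge q\bar c_t$ and the following property. For every $\delta>0$, some choice of $a,b,h$ makes every minimizer $c$ of $\Phi$ satisfy $\|c/h-\bar c\|_2\le\delta$.*

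*Proof.* Suppose first that $\kappa<\infty$. Then $\ell'$ is Lipschitz, and $\ell''$ exists almost everywhere, with essential infimum $\mu$ and essential supremum $\beta$. Where it exists, $\phi_a(hx)/h^2\to\ell''(a)x^2$ as $h\to0$, locally uniformly in $x$. So positive multiples of $u\mapsto\Phi(hu)$ approximate, locally uniformly, the strictly convex function

$$Q(u)=\sum_{t=1}^{k-1}\big[\kappa(u_{t-1}-u_t)^2+(u_{t-1}+u_t)^2\big]+2u_{k-1}^2,\qquad u_0=1.\tag{12}$$

By convexity their minimizers approach its minimizer $\bar c$. The stationarity equations are

$$\bar c_{t-1}+\bar c_{t+1}=(q+q^{-1})\bar c_t\quad(t\le k-2),\qquad(\kappa+3)\bar c_{k-1}=(\kappa-1)\bar c_{k-2}.$$

They are solved by $\bar c_t=\theta_1\cdots\theta_t$, where $\theta_{k-1}=\frac{\kappa-1}{\kappa+3}$ and $\theta_t=(q+q^{-1}-\theta_{t+1})^{-1}$. Since $q=\frac{\kappa-1}{(\sqrt\kappa+1)^2}$, backward induction gives $\theta_t\in[q,1]$.

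Now let $\kappa=\infty$. We claim that for every $\eta=2^{-l}$ there are $a,b,h$ with

$$\phi_b(2h)<\eta\,\phi_a(\eta h).\tag{13}$$

Put $\beta(h)=\sup_a\phi_a(h)/h^2$ and $\mu(h)=\inf_a\phi_a(h)/h^2$. The identity

$$\phi_a(2h)=\phi_{a-h}(h)+2\phi_a(h)+\phi_{a+h}(h)$$

shows that halving $h$ does not decrease $\beta(h)$ or increase $\mu(h)$. Along $h=2^{-j}$ their limits are $\beta$ and $\mu$, because a continuous function with nonnegative second differences at all dyadic steps is convex. Hence $\mu(2h)/\beta(\eta h)\to0$, which gives (13). As $\phi_{-a}=\phi_a$, we may take $a,b\ge0$.

If $\eta<1/k$, then (11) and (13) force $|c_{t-1}-c_t|<\eta h$ for $t<k$. So $\bar c=\mathbf 1$ works. ∎

**Theorem 3.5.** *Fix a loss $\ell$, $m\ge1$, $C\ge0$ and $T\ge1$. In each case below there is an instance of (2) with $n=O(T^2)$ and $R>0$ on which every $K\in\mathcal K$ computed in $T$ rounds satisfies the stated bound.*

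*(a) For every $\ell$: $\ \operatorname{dist}(K)\ge q^TR/3$.*

*(b) If $\ell$ is Lipschitz: $\ f(K)-f^*\ge GR/(70T)$.*

*(c) If $\beta<\infty$ and $\mu=0$: $\ f(K)-f^*\ge MR^2/(17(T+1)^2)$.*

*Proof.* We may assume $m=1$, by repeating $S$ and dividing $\rho$ by $m$. We use the instance of Section 3.3. By Lemma 3.2, $u_t(K)=0$ for $t>T$.

(a) The case $q=0$ is trivial. Otherwise take $k=2T+1$ and apply Lemma 3.4. Since $\bar c_{t+T}\ge q^T\bar c_t$,

$$\sum_{t>T}\bar c_t^2\ge\tfrac12q^{2T}\|\bar c\|_2^2.\tag{14}$$

For every optimal $K'$, the vector $u(K')$ minimizes $\Phi$. Hence

$$\operatorname{dist}(K)\ge N^{3/2}h\big(q^T\|\bar c\|_2/\sqrt2-\delta\big),\qquad R\le2N^{3/2}h(\|\bar c\|_2+\delta).$$

As $\sqrt8<3$, a small $\delta$ gives (a).

For (b) and (c), take $k=T+2$, so that $u_{k-1}(K)=0$. Apply Jensen's inequality to the differences $u_{t-1}-u_t$, $t\le T+1$, which sum to $h$. With (6) and (11) this gives

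$$f(K)-f^*\ge\frac{\rho N^3}4\Big[(T+1)\,\phi_a\Big(\frac h{T+1}\Big)-k\,\phi_b(2h)\Big].\tag{15}$$

(b) Take $a=0$, $b=3h$, and let $h\to\infty$. Then $\ell(hx)/h\to\operatorname{Lip}(\ell)|x|$, so $\phi_b(2h)=o(h)$. By (11), $c=h\mathbf 1+o(h)$, and therefore

$$R\le(2+o(1))N^{3/2}h\sqrt{T+1}.\tag{16}$$

The right side of (15) is $(\frac12-o(1))\rho N^3\operatorname{Lip}(\ell)h$, and $G=\rho N^2\operatorname{Lip}(\ell)$. So the gap is at least $(1-o(1))GR/(4\sqrt{N(T+1)})$. Finally, $N(T+1)<288T^2$ and $4\sqrt{288}<70$.

(c) Choose $a,b$ with $\ell''(a)\to\beta$ and $\ell''(b)\to0$, and take $h$ sufficiently small for each choice. Then $\phi_b(2h)=o(h^2)$, so $c=h\mathbf 1+o(h)$ by (11), and (16) holds again. The right side of (15) is $(1-o(1))MN^3h^2/(4(T+1))$. This is at least $(1-o(1))MR^2/(16(T+1)^2)$.

In each case the error is positive and $K^{(0)}$ is a possible output, so $R>0$. ∎

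### 3.5 Discussion

Part (a) identifies the base $q$ exactly. No use of nonlinear filters, matrix inverses or extra SVM calls improves the rate of Peaceman–Rachford splitting. It also proves the remark in [9] that the closed form is special to the squared loss: for any other loss, no fixed number of rounds solves (2).

With one similarity matrix, the multiple kernel formulation of [9] coincides with (2), so it inherits the lower bounds.

The guarantee in [9] is expressed through $\tau\ge R$. For the $\ell_1$ loss, our instance has gap at least $G\tau/(2N(T+1))$. The number of rounds needed for accuracy $\epsilon G\tau$ therefore lies between $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1})$. We do not determine the exponent in that normalization.

## 4 Further Results

### 4.1 Dependence on the number of examples

**Theorem 4.1.** *For $m=2$, Theorem 3.5(a) holds with $n=O(T)$.*

*Proof.* Assume $\kappa>1$. Take $k=2T+1$, and keep $V,p_t,z_t$ and $\bar c$ as above. The *left* examples are the triples $(t,\varepsilon,\varepsilon')$ with $1\le t\le k$ and $\varepsilon,\varepsilon'\in\{\pm1\}$, labelled $+1$. The *right* examples are the points of $V$, labelled $-1$. Thus $n<52k$. Call $V$ and each of the $k$ left quadruples a *cell*.

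*What a round can reach.* On quadruple $t$, give the functions $1,\varepsilon,\varepsilon',\varepsilon\varepsilon'$ the colours $0,p_{t-1},p_t,z_t$. On $V$, give $\chi_j$ the colour $j$. These functions form an orthogonal basis of $\mathbb R^n$. Group them by colour, and split the group of colour $p_t$ into its left and right parts when $t>T$. Let $\mathcal A_T$ be the algebra of matrices that are block diagonal for this grouping.

On a pair of cells, a matrix in $\mathcal A_T$ is a combination of products of two basis functions of equal colour. Entrywise multiplication adds colours, and the colours common to two cells form a subgroup. All common colours are permitted in $\mathcal A_{T+1}$, except between $V$ and a quadruple $t>T+1$. There $\mathcal A_T$ permits only the subgroup $\{0,z_t\}$. So entrywise functions of matrices in $\mathcal A_T$ lie in $\mathcal A_{T+1}$.

Let $E$ be the projection onto colour $0$, which averages over cells. For psd $K\in\mathcal A_T$, the matrix $YKY$ commutes with $E$. Replacing $\boldsymbol\alpha$ by $E\boldsymbol\alpha$ in (1) then keeps it feasible, does not lower the objective, and does not raise the norm. So the least-norm maximizer is constant on cells, and SVM calls return matrices in $\mathcal A_0$.

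The orthogonal projection $\mathcal P$ onto $\mathcal A_T$ preserves $\mathcal K$, and $E\mathcal P(K)E=EKE$. By the previous paragraph, $\omega(\mathcal PK)\le\omega(K)$. Hence Frobenius steps preserve $\mathcal A_T$. With data in $\mathcal A_0$, everything computed in $T$ rounds lies in $\mathcal A_T$.

*The target.* Let $\xi_t$ be the sum of the left basis functions of colour $p_t$. Put

$$\zeta_t=(N/8)^{1/4}\xi_t\oplus(8/N)^{1/4}\chi_{p_t},\qquad\bar K=\sum_{t=1}^{k-1}\bar c_t\zeta_t\zeta_t^\top .$$

The two halves of each $\zeta_t$ in this sum have equal norm. By (14), $\bar K$ is at distance at least $\frac12q^T\|\bar K\|_F$ from $\mathcal A_T$. It therefore suffices to find instances with data in $\mathcal A_0$ whose minimizers, divided by some $h>0$, are all arbitrarily close to $\bar K$.

Let $\bar S$ be symmetric, with the same left-left and right-right blocks as $\bar K$ and with left-right block $-\xi_0\chi_{p_0}^\top$. Let $\Pi$ project onto the left vectors orthogonal to $\xi_1,\dots,\xi_{k-1}$. If $K\succeq0$ and $\langle\Pi,K\rangle=0$, then $\Pi K=0$. The entry of $K-\bar S$ at $((t,\varepsilon,\varepsilon'),v)$ then has the form

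$$u_{t-1}(v)\,\varepsilon\chi_{p_{t-1}}(v)+u_t(v)\,\varepsilon'\chi_{p_t}(v),\qquad u_0=1,\ u_k=0.\tag{17}$$

For $\bar K$ we have $u(v)=\bar c$. Let $\Omega$ consist of the entries with $t<k$ and $\varepsilon\varepsilon'\chi_{z_t}(v)=-1$, together with their transposes. Expression (17) equals $\pm(u_{t-1}-u_t)$ on $\Omega$, and $\pm(u_{t-1}+u_t)$ on the other left-right entries.

Take $\tau=h\operatorname{tr}\bar K$ and $S_{1,2}=h(\bar S-\lambda\Pi)\pm D$, where $D$ equals $a$ on a set $\Omega'$ and $b$ elsewhere. With the choices below, $S_1,S_2\in\mathcal A_0$. Up to a constant, $L(hK)/\rho$ is

$$\sum_{x,x'}\phi_{D(x,x')}\big(h(K-\bar S+\lambda\Pi)(x,x')\big).\tag{18}$$

Here $K$ ranges over a fixed compact set. Since $\omega$ is bounded and $\rho$ can be chosen large last, it suffices to locate the minimizers of (18).

If $\kappa<\infty$, take $\Omega'=\Omega$. For fixed $\lambda$, choose $a,b,h$ as in Lemma 3.4. Up to scaling and a constant, (18) then approximates uniformly

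$$\|K-\bar S\|_F^2+(\kappa-1)\sum_{(x,x')\in\Omega}(K-\bar S)(x,x')^2+2\lambda\langle\Pi,K\rangle .$$

As $\lambda\to\infty$, the minimizer of this function tends to its unique minimizer on the face $\langle\Pi,K\rangle=0$. That minimizer is $\bar K$. Indeed, its diagonal blocks contribute zero, and by (17) each $v$ contributes a fixed multiple of $Q(u(v))$.

If $\kappa=\infty$, take $\lambda=0$, and let $\Omega'$ be $\Omega$ together with both diagonal blocks. Choose $a,b,h$ by (13), with $\eta<n^{-2}$. At $\bar K$, (18) is at most $n^2\phi_b(2h)<\phi_a(\eta h)$. So every minimizer is within $\eta$ of $\bar S$ on $\Omega'$. Any limit point as $\eta\to0$ agrees with $\bar S$ on $\Omega'$. It lies on the face, has $u(v)=\mathbf 1$ by (17), and so equals $\bar K$. ∎

**Corollary 4.2.** *Let $m=2$ and $0<\epsilon\le1/9$. The least $T\ge1$ for which $T$ rounds can achieve $\operatorname{dist}(K)\le\epsilon R$ on all instances of order at most $n$ is*

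$$\Theta\Big(\min\Big\{n,\ 1+\frac{\log(1/\epsilon)}{\log(1/q)}\Big\}\Big),$$

*with absolute constants. For $q=1$ this reads $\Theta(n)$.*

*Proof.* By Theorem 4.1 and Proposition 3.1, only the upper bound $O(n)$ remains. The matrices reachable in $T\ge1$ rounds form an algebra closed under transposition, so its complexification is semisimple. These algebras increase with $T$, and they stop growing once two consecutive ones agree. A strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members [10, Theorem 5]. So the algebra at $T=2n$ contains every reachable matrix.

In particular, it contains the Douglas–Rachford iterates for (2), which converge to a minimizer [11]. The algebra is closed, so it contains that minimizer. ∎

This last upper bound shows that the lower bound cannot be improved in the model. It does not give an efficient algorithm.

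### 4.2 Robust PCA

The symmetry in (3) also applies when the psd constraint is replaced by a spectral penalty. Robust PCA [5], with its standard parameter, minimizes

$$F(X)=\|X\|_*+n^{-1/2}\sum_{x,x'}|X(x,x')-S(x,x')|.$$

Here a method starts from $I$ and $S$, and $R$ is the least Frobenius norm of a minimizer.

**Theorem 4.3.** *The best worst-case value of $(F(X)-\min F)/(\sqrt n\,R)$ after $T\ge1$ rounds lies between $1/(70T)$ and $2/(T+1)$.*

*Proof.* The upper bound is the smoothing argument of Proposition 3.1 with $G=\sqrt n$. The proximal map of the nuclear norm has the form $Z\varphi(Z^\top Z)$, so it consists of spectral operations.

For the lower bound, use Section 3.2 with $k=T+2$, and put

$$S=-B_{p_1,p_0}+B_{p_k,r_k}+\sum_{t=1}^{k-1}\big(B_{p_t,r_t}+B_{p_t,r_t'}+B_{r_{t+1},p_t}+B_{r_{t+1}',p_t}\big)\in\mathcal W_{0,0},$$

$$X^*=\sum_{t=1}^{k-1}\big(B_{r_{t+1},p_t}+B_{r_{t+1}',p_t}+B_{p_t,p_t}+B_{p_{t+1},p_t}\big).$$

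Averaging over translations does not increase $F$, so we consider only invariant $X$. Its eigenvalues are $N\sum_i\hat X_{i,j}\chi_i(w)$ for $w,j\in V$. Therefore

$$F(X)/N^2=\sum_j\mathbb E\Big|\sum_i\hat X_{i,j}\chi_i\Big|+\sum_i\mathbb E\Big|\sum_j(\hat X_{i,j}-\hat S_{i,j})\chi_j\Big|.$$

At $X^*$ there are $2k-1$ nonzero terms, each equal to $1$.

Every function $\psi=\sum_j\hat\psi_j\chi_j$ satisfies $\mathbb E|\psi|\ge|\hat\psi_j|$ and

$$\mathbb E|\psi|\ge\tfrac12|\hat\psi_{r_t}+\hat\psi_{r_t'}|+\tfrac12|\hat\psi_{p_{t-1}}-\hat\psi_{p_t}|.$$

The latter holds because $\frac12(\chi_{r_t}+\chi_{r_t'})$ and $\frac12(\chi_{p_{t-1}}-\chi_{p_t})$ are bounded by $1$ and have disjoint supports.

Put $u_t=\hat X_{p_t,p_t}$ and $u_t'=\hat X_{p_{t+1},p_t}$ for $1\le t<k$, and $u_0'=1+\hat X_{p_1,p_0}$. The terms of $F(X)/N^2$ have these lower bounds:

- for $i=p_t$, $1\le t<k$: $\ 1+\frac12|u_{t-1}'-u_t|-|\hat X_{p_t,r_t}|-|\hat X_{p_t,r_t'}|$;
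- for $j=p_t$, $1\le t<k$: $\ 1+\frac12|u_t-u_t'|-|\hat X_{r_{t+1},p_t}-1|-|\hat X_{r_{t+1}',p_t}-1|$;
- for $i=p_k$: $\ 1-|\hat X_{p_k,r_k}|$;
- for $j=p_0$: $\ |u_0'-1|$.

Each subtracted quantity is covered by its own remaining term, namely $j=r_t$, $j=r_t'$, $i=r_{t+1}$ or $i=r_{t+1}'$. The triangle inequality gives

$$F(X)/N^2\ge2k-1+\tfrac12|1-u_{k-1}|.$$

So $X^*$ is optimal, and $R\le2N^{3/2}\sqrt{T+1}$. After $T$ rounds, $u_{k-1}=0$ by Lemma 3.2. The gap is then at least

$$\frac{N^2}2\ge\frac{\sqrt n\,R}{4\sqrt{N(T+1)}}\ge\frac{\sqrt n\,R}{70T}.\qquad∎$$

## 5 Conclusion

For every even convex entrywise loss, we have determined how many alternations between entrywise and spectral operations kernel learning requires. In the worst case, the extreme curvatures of the scalar loss decide the answer, and the explicit structure of the psd cone gives no advantage over black-box splitting. A faster method must use something outside Definition 2.1, such as Newton systems in $n^2$ unknowns, indexed access to entries, or random matrices.
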